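# When Rejection Is Optimal for Exact Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $n$ events with probabilities of sum $\mu$, subset sampling selects each event independently with its probability, and proportional sampling selects one event with probability proportional to it. Bringmann and Panagiotou determined the complexity of both problems for sorted and for unsorted inputs. We treat inputs with other known structure, and prove lower bounds against all algorithms that are exact on the whole input class and are not told $\mu$.

On every compact class closed under pointwise maxima, rejection is optimal for subset sampling, in the number of values read, up to a factor $\mathcal O(\log n)$. The same argument shows that exact sampling of a Poisson process in a convex body needs exponentially many oracle calls. For inputs sorted along an arbitrary fixed partial order, we determine the preprocessing needed for optimal query time in both problems, up to constant factors in the two running times. Without preprocessing the problems separate: on some orders a proportional sample takes polylogarithmic time, while a subset sample takes time $n^{1/2-o(1)}$. The exponent $1/2$ is best possible.

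## 1 Introduction

A sampling algorithm can avoid reading most of its input if the input has known structure. The usual method is rejection: read a few probabilities, deduce upper bounds on the others, sample from these bounds, and discard the surplus. Bringmann and Panagiotou [2] used it to obtain optimal query time on sorted inputs after logarithmic preprocessing. Their guiding question was which input classes admit optimal query time, and at what preprocessing cost. We answer it for all partial orders, and we study more generally when any exact method can beat rejection.

Let $P$ be a set of $n\ge2$ events. An input is a function $p:P\to[0,1]$ from a known class $\mathcal C$. We write $p(S)=\sum_{x\in S}p(x)$ and $\mu=\mu(p)=p(P)$. SubsetSampling asks for a set that contains each $x$ independently with probability $p(x)$. ProportionalSampling, for $\mu>0$, asks for one event, which equals $x$ with probability $p(x)/\mu$.

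We use the RealRAM model and the preprocessing-query setting of [2], with the following conventions.

- Arithmetic, truncation, $\exp$, $\log$ and drawing a uniform real take constant time. Each value read and each event output costs a step, and every query takes at least one step.
- The preprocessing may be adaptive and randomized. After *every* run of it, on *every* input in $\mathcal C$, the query must have exactly the right distribution and meet its expected time bound. The value of $\mu$ is not given.
- Tables that depend only on $\mathcal C$ are part of the algorithm and cost nothing.

A *single-sample algorithm* is a query algorithm without preprocessing. We write $\log$ for the binary logarithm.

### 1.1 Subset Sampling on General Input Classes

Reading $p$ on a set $B\subseteq P$ proves that $\mu$ is at most
$$\mu_B(p):=\sup\{\mu(p') : p'\in\mathcal C,\ p'=p\text{ on }B\}.$$
Call $\mathcal C$ *max-closed* if it is compact and closed under pointwise maxima. Examples are the inputs that are monotone in a partial order, those that are Lipschitz or log-Lipschitz in a metric, and convex sequences. All of these classes are also convex sets.

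In a max-closed class the supremum is attained by an input $\bar p_B$ that dominates every input agreeing with $p$ on $B$. *Rejection from $B$* draws a subset according to $\bar p_B$ and keeps each member $x$ with probability $p(x)/\bar p_B(x)$. It is exact and reads $\mu_B(p)$ values in expectation. Our first result says that every exact sampler finds a good set $B$, however it works.

**Theorem 1.** *Consider any algorithm for* SubsetSampling *on a class $\mathcal C$. Suppose that on input $p$ its preprocessing reads at most $s$ values in expectation and its expected query time is at most $t$.*

*(a) The set $B$ of positions read by the preprocessing and one query satisfies*
$$\mathbb E|B|\le s+t,\qquad \mathbb E\,\mu_B(p)\le 2t\ln(4n+4)+2 .$$
*So if $\mathcal C$ is max-closed, rejection from $B$ reads $\mathcal O(t\log n)$ values per sample, on average over $B$.*

*(b) Let $\mathcal C$ be max-closed and convex, and let the bounds $s,t$ hold for all inputs with $\mu\le m$. Then there is a random set $B$, independent of the input, with $|B|\le3(s+t)$ and $\mathbb E\,\mu_B(p)=\mathcal O(t\log n)$ for all these inputs.*

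Part (a) develops the rare-event argument that the appendix of [2] applies to one sorted instance. The argument also applies to Poisson processes, the continuous form of subset sampling, where rejection is called thinning [9]. Let $D$ be the unit ball in $\mathbb R^d$. A *separation oracle* for a convex body $K$ either confirms that a point lies in $K$ or returns a halfspace containing $K$ but not the point.

**Theorem 2.** *Suppose that an algorithm, given any separation oracle for any convex body $D\subseteq K\subseteq\sqrt2D$, outputs exactly a Poisson process on $K$ of intensity $1/\mathrm{vol}(D)$. Then on some body with at most two expected points it makes $\Omega(2^{d/2}/(d\log d))$ oracle calls in expectation.*

Thinning a process on $\sqrt2D$ takes $2^{d/2}$ calls and is therefore nearly optimal. In contrast, if a total variation error $\varepsilon$ is allowed, then $\mathrm{poly}(d,1/\varepsilon)$ calls suffice on such a body, by the algorithms of Dyer, Frieze and Kannan [6]. Exactness thus restores the exponential barrier known for deterministic volume estimation [1, 7].

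### 1.2 Optimal Query Time on Partial Orders

Let $\preceq$ be a partial order on $P$. We call $p$ *sorted* if $x\preceq y$ implies $p(x)\ge p(y)$. Chains and antichains give the two classes of [2].

Write ${\downarrow}S=\{x: x\preceq y\text{ for some }y\in S\}$, and call $V$ an *ideal* if ${\downarrow}V=V$. A set $B\subseteq P$ is a *$c$-net* if
$$|{\downarrow}(B\cap V)|\ge |V|/c\qquad\text{for every ideal }V .$$
Let $\tau_c(P)$ be the least size of a $c$-net.

**Theorem 3.** *The following holds for the sorted inputs on any partial order $P$.*

*(a) For every integer $c\ge1$, a deterministic preprocessing that reads a fixed set and takes time $\mathcal O(\tau_c(P))$ allows expected query time $\mathcal O(c)$ for* ProportionalSampling *and $\mathcal O(1+c\mu)$ for* SubsetSampling.

*(b) For every integer $q\ge2$ there is $c=q^{\mathcal O(q)}$, independent of $P$, with the following property. Suppose an algorithm has expected query time at most $q$ for* ProportionalSampling*, or at most $q(1+\mu)$ for* SubsetSampling. *Then on some input every run of its preprocessing reads at least $\tau_c(P)/c-1$ values.*

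Up to constant factors in both running times, the two problems are therefore equivalent at optimal query time, and neither adaptivity nor randomness helps the preprocessing. The main work is a rounding procedure whose losses do not depend on $n$.

For every sufficiently large constant $c$, the value of $\tau_c$ is $\Theta(\log^d m)$ on the grid $[m]^d$ of fixed dimension. On the cube $\{0,1\}^d$ it is $2^{d-\Theta(d^{1/3}\log^{2/3}d)}$.

The journal version [3] of [2] gives tight trade-offs for chains and antichains. Chewi et al. [4] determine the cost of deterministically building a rejection sampler for several particular classes, including monotone distributions on a binary tree. They suggest that randomization does not help much, and Theorem 3 confirms this for partial orders, up to a change of the constant acceptance probability. Devroye [5] gives rejection methods for densities that are monotone in each coordinate. Zhang [13] proves the optimality of rejection for proportional sampling when each weight ranges freely over a known interval.

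### 1.3 Subset Sampling versus Proportional Sampling

In [2] each of the two problems is solved with the help of the other. On general orders they can be far apart.

Let $T_{\rm prop}(P)$ be the best worst-case expected time of a single-sample algorithm for ProportionalSampling on sorted inputs. Define $T_{\rm sub}(P)$ likewise for SubsetSampling, where time is measured on inputs with $\mu\le1$ and exactness is required on all sorted inputs.

**Theorem 4.** *(a) Every partial order satisfies*
$$T_{\rm prop}=\mathcal O(T_{\rm sub}\log n),\qquad T_{\rm sub}=\mathcal O\big(\sqrt{n\,T_{\rm prop}\log n}\big).$$
*(b) For infinitely many $n$ there is a partial order with $T_{\rm prop}=(\log n)^{\mathcal O(1)}$ and $T_{\rm sub}\ge n^{1/2-o(1)}$.*

Section 2 proves Theorems 1 and 2. Sections 3 and 4 prove Theorems 3 and 4. Section 5 covers relaxations, the computation of nets, and the two examples.

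## 2 Subset Sampling on General Input Classes

Let $N$ be the size of a subset sample, or a Poisson variable, with mean $\mu$. In both cases $\mathbb E\,2^{-N}\le e^{-\mu/2}$, so
$$\Pr[N\le k]\le2^ke^{-\mu/2}.\tag{1}$$
A short run that is also consistent with an input of large $\mu$ must therefore be very unlikely.

**Lemma 1.** *Fix an input $p$ and a run of the preprocessing. Let $T$ be the time of one query, and let $B$ be the set of all positions read. Then for all $z\ge0$,*
$$\Pr[\mu_B(p)\ge2T\ln(4n+4)+z]\le e^{-z/2}.$$

*Proof.* Let the preprocessing read $B_0$. For $k\ge1$ and $|B_1|\le k$, consider the event that the query takes time $k$ and reads exactly $B_1$.

Let $p'\in\mathcal C$ agree with $p$ on $B_0\cup B_1$. The same run of the preprocessing is possible on $p'$, and after it the event has the same probability as on $p$. On this event the output has size at most $k$. By exactness on $p'$ and (1), the probability is at most $2^ke^{-\mu(p')/2}$. Taking the supremum of $\mu(p')$ bounds it by $2^k\exp(-\mu_{B_0\cup B_1}(p)/2)$.

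For each $k$ there are at most $(n+1)^k$ sets $B_1$. The probability in the lemma is thus at most
$$\sum_{k\ge1}(2n+2)^k(4n+4)^{-k}e^{-z/2}=e^{-z/2}.\qquad\square$$

We use the following standard form of the minimax theorem.

**Lemma 2.** *Let $f_1,\dots,f_N$ be concave functions on a convex set, with $\min_jf_j\le M$ everywhere. Then some convex combination of them is at most $M$ everywhere.*

*Proof.* The vectors dominated by $(f_1(p),\dots,f_N(p))$ for some $p$ form a convex set disjoint from $(M,\infty)^N$. A separating hyperplane has a nonnegative normal vector. Scaled to have sum one, this vector gives the combination. □

*Proof (Theorem 1).* Integrating Lemma 1 over $z$ gives (a).

For (b), Markov's inequality shows that every input with $\mu\le m$ has a set $B$ with $|B|\le3(s+t)$ and $\mu_B(p)\le6t\ln(4n+4)+6$. Each function $\mu_B$ is concave, because $\theta\bar p_B+(1-\theta)\bar p'_B$ lies in $\mathcal C$ and agrees with $\theta p+(1-\theta)p'$ on $B$. Apply Lemma 2 to the functions $\mu_B$ with $|B|\le3(s+t)$, on the set of inputs with $\mu\le m$. □

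*Proof (Theorem 2).* Let $d\ge2$. Choose a set $N$ of at most $(3\sqrt d)^d$ unit vectors such that every unit vector is within distance $1/\sqrt d$ of one of them. The polytope
$$K_0=\{x:\langle x,v\rangle\le1\text{ for all }v\in N\}$$
lies between $D$ and $(1-\frac1{2d})^{-1}D$. It is therefore admissible and has volume at most $2\,\mathrm{vol}(D)$. Let its oracle return the first violated constraint.

Let $t$ be the expected number of calls on $K_0$, and put $k=\lceil4t\rceil+8$. With probability at least $1/2$ the algorithm makes at most $k$ calls and outputs at most $k$ points. Hence there is a set $S\subseteq N$ with $|S|\le k$ such that, with probability at least $\frac12(|N|+1)^{-k}$, the constraints returned are exactly those of $S$ and at most $k$ points are output.

Let $K_S$ be the part of $\sqrt2D$ satisfying the constraints of $S$. Give it an oracle that copies the oracle of $K_0$ whenever the latter confirms membership or returns a constraint of $S$. The runs just described also occur on $K_S$. By (1),
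$$\mathrm{vol}(K_S)/\mathrm{vol}(D)=\mathcal O(k\,d\log d).$$

On the other hand, $|x|^2\le2$ and $\langle x,v\rangle>1$ imply $|x-v|<1$. Each constraint therefore removes volume at most $\mathrm{vol}(D)$ from $\sqrt2D$, and the same ratio is at least $2^{d/2}-k$. Comparing the two bounds proves the claim. □

## 3 Optimal Query Time on Partial Orders

From now on all inputs are sorted along $P$. In this case
$$\bar p_B(x)=\min\big(\{1\}\cup\{p(y):y\in B,\ y\preceq x\}\big).$$
We first give the algorithm. For the lower bound we turn an arbitrary sampler into a fractional net, which we then round.

### 3.1 Sampling with a Net

An *assignment* is a map $\rho:P\to P$ with $\rho(x)\preceq x$ for all $x$. Its *blocks* are the nonempty sets $\rho^{-1}(y)$, which we store as arrays. Note that $p\circ\rho\ge p$. The next lemma is the block method of [2].

**Lemma 3.** *Let $\rho$ have $k$ blocks, and let $\bar\mu=\mu(p\circ\rho)$. After $\mathcal O(k)$ deterministic preprocessing, a proportional sample takes expected time $\mathcal O(\bar\mu/\mu)$ and a subset sample takes expected time $\mathcal O(1+\bar\mu)$.*

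*Proof.* On $k$ unsorted values, $\mathcal O(k)$ preprocessing allows proportional sampling in constant time [12]. It also allows subset sampling in expected time linear in one plus the sum of the values [2, Theorem 2].

Let $n_y=|\rho^{-1}(y)|$. For a proportional sample, choose a block with probability proportional to $n_yp(y)$ and a uniform element $x$ of it. Accept with probability $p(x)/p(y)$, and repeat otherwise.

For a subset sample, make each $x$ a candidate with probability $p(\rho(x))$, as follows. First select the blocks that contain a candidate. Their probabilities $1-(1-p(y))^{n_y}$ sum to at most $\bar\mu$. In a selected block, the first candidate has a truncated geometric distribution and the later gaps are geometric, so each candidate is found in constant time by inversion. Finally keep candidate $x$ with probability $p(x)/p(\rho(x))$. □

*Proof (Theorem 3, upper bound).* Let $B$ be a smallest $c$-net. Join $x$ to $z$ if $z\preceq y\preceq x$ for some $y\in B$. The neighborhood of a set $S$ is ${\downarrow}(B\cap{\downarrow}S)$, which has size at least $|S|/c$.

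By Hall's theorem there are maps $f,\rho$ with $f(x)\preceq\rho(x)\preceq x$ and $\rho(x)\in B$, where $f$ takes each value at most $c$ times. Thus $\mu(p\circ\rho)\le\mu(p\circ f)\le c\mu$, and Lemma 3 applies. □

### 3.2 From Samplers to Fractional Nets

At optimal query time we can avoid the logarithm in Theorem 1 and treat both problems together. The proof uses a staircase with one raised step, an idea used for chains in [3].

**Lemma 4.** *Let an algorithm for either problem have expected query time at most $q(1+\mu)$, with $q$ a positive integer. If $\mu(p)=1$ and some run of the preprocessing on $p$ reads $B$, then $\mu_B(p)<(144q)^{6q}$.*

*Proof.* Put $k=6q$, $R=24k$ and $\bar p=\bar p_B$, and suppose that $\mu(\bar p)\ge R^k$. Fix a linear extension of $P$. For $1\le j\le k$ let $I_j$ be its shortest prefix with $\bar p(I_j)\ge R^j$. Put $I_0=\emptyset$ and $Z_j=I_j\setminus I_{j-1}$. Since $\bar p\le1$, we have $R^j/2\le\bar p(Z_j)\le2R^j$.

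Let $\theta_0$ equal $12R^{-j-1}$ on each $Z_j$ and vanish outside $I_k$. Obtain $\theta_j$ from $\theta_0$ by multiplying its values on $Z_j$ by $R$. All these functions are at most $1$ and nonincreasing along the linear extension. Hence
$$p^{(j)}:=\max(p,\theta_j\bar p),\qquad 0\le j\le k,$$
are sorted inputs between $p$ and $\bar p$. They agree with $p$ on $B$, so the given run of the preprocessing is possible on each of them.

We have $\mu(p^{(0)})\le1+24k/R=2$, so a query on $p^{(0)}$ takes expected time at most $3q$. For some $j\ge1$ it therefore reads or outputs an element of $Z_j$ with probability at most $3q/k=1/2$. The input $p^{(j)}$ differs from $p^{(0)}$ only on $Z_j$. So the output on $p^{(j)}$ meets $Z_j$ with probability at most $1/2$.

However, $p^{(j)}$ has mass at least $6$ on $Z_j$ and at most $2$ elsewhere. For either problem, a correct output meets $Z_j$ with probability at least $3/4$. This is a contradiction. □

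Call $P$ *$(s,c)$-certifiable* if every input with $\mu=1$ has a set $B$ with $|B|\le s$ and $\mu_B(p)\le c$.

A *fractional $c$-net* consists of a probability distribution $K(x,\cdot)$ on ${\downarrow}\{x\}$ for each $x$, such that $\ell(y):=\sum_xK(x,y)$ satisfies $\ell(V)\le c|V|$ for all ideals $V$. Its *size* is $\sum_y\max_xK(x,y)$.

**Lemma 5.** *If $P$ is $(s,c)$-certifiable, there is a random assignment $\rho$ with at most $s+c$ blocks and $\mathbb E\,\mu(p\circ\rho)\le c\mu(p)$ for all inputs. Moreover, $P$ has a fractional $c$-net of size at most $s+c$.*

*Proof.* Take $p$ with $\mu=1$ and its set $B$. Put $\rho(x)=x$ for the at most $c$ elements with $\bar p_B(x)=1$. For every other $x$, let $\rho(x)\in B$ attain the minimum defining $\bar p_B(x)$. Then $\mu(p\circ\rho)\le c$.

The first claim follows from Lemma 2, applied to the linear functions $p\mapsto\mu(p\circ\rho)$ over all assignments with at most $s+c$ blocks, and from scaling.

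Now let $K(x,y)=\Pr[\rho(x)=y]$. Taking $p=\mathbf 1_V$ gives $\ell(V)\le c|V|$. The size bound follows from $K(x,y)\le\Pr[y\in\rho(P)]$. □

### 3.3 Rounding: The Case of a Single Scale

A net has to work for all ideals at once. We certify this with flows from each element through a net element to a smaller element. Random sampling routes most of the flow. The difficulty is to route the remainder without increasing the congestion by a constant in every repair round.

Write $\|\cdot\|$ for the sum of the entries of a nonnegative vector. Let $X,Z$ be finite sets, let $\lambda>0$, and let $w\in\mathbb R_{\ge0}^Z$. Consider finitely many *links* $e$, each with a weight $a_e>0$ and vectors $u_e\in[0,1]^X$ and $v_e\in\mathbb R_{\ge0}^Z$, such that
$$\sum_ea_eu_e=\mathbf 1,\qquad\sum_ea_ev_e\le w,\qquad v_e\le w,\qquad\|u_e\|\le\lambda=\|v_e\|.\tag{2}$$
A *flow* $f$ is a nonnegative function on the triples $(x,e,z)$ with $u_e(x)v_e(z)>0$. We denote its marginals on $X$ and $Z$ by $\operatorname{out}f$ and $\operatorname{in}f$.

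**Lemma 6.** *Assume (2), and let $\varepsilon,\eta\in(0,1]$. There are flows $f,g$ such that $f$ uses $\mathcal O(|X|/(\varepsilon\lambda))$ links and*
$$\operatorname{in}f\le3w,\qquad\operatorname{in}g\le\varepsilon w,\qquad r:=\mathbf 1-\operatorname{out}f-\operatorname{out}g\ge0,\qquad\|r\|\le\eta .$$

*Proof.* For $h\in[0,1]^X$ define
$$F_h(x,e,z)=a_eu_e(x)h(x)v_e(z)/\lambda,\qquad\varphi_e=\langle u_e,h\rangle/\lambda\le1 .$$
Then $\operatorname{out}F_h=h$ and $\operatorname{in}F_h=\sum_ea_e\varphi_ev_e\le w$. Also $\sum_ea_e\varphi_e=\|h\|/\lambda$.

Start with $f=g=0$ and proceed in rounds $i=1,2,\dots$ With $\gamma=2^{-i}$, the invariant at the start of round $i$ is
$$r\ge0,\qquad\operatorname{in}f\le(3-4\gamma)w,\qquad\operatorname{in}g\le\varepsilon(1-2\gamma)w .$$

*Step 1: making room.* For $h\in[0,1]^X$, obtain $f^h\le f$ by scaling the flow into each $z$ so that
$$\operatorname{in}f^h=\min\big(\operatorname{in}f,\ (1-\gamma)\operatorname{in}F_h\big).$$
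Put $h_0=0$ and $h_{j+1}=r+\operatorname{out}f^{h_j}$. Since $f^h$ is monotone in $h$, this sequence is nondecreasing. It is bounded by $r+\operatorname{out}f\le\mathbf 1$. Moreover $\|h_{j+1}\|\le\|r\|+(1-\gamma)\|h_j\|$, which gives $\|h_j\|\le\|r\|/\gamma$. So some $j\le100/\gamma$ satisfies $\|h_{j+1}-h_j\|\le\|r\|/100$.

Set $h=h_j$ and remove $f^h$ from $f$. The unrouted demand is now $h_{j+1}\ge h$, and
$$\operatorname{in}(f-f^h)+\operatorname{in}F_h=\max\big(\operatorname{in}F_h,\ \operatorname{in}f+\gamma\operatorname{in}F_h\big)\le(3-3\gamma)w.\tag{3}$$
For the rest of the round, $r$ denotes the residual at its start.

*Step 2: light links.* Call $e$ *light* if $\varphi_e\le\varepsilon\gamma$, and *heavy* otherwise. Add the part of $F_h$ on light links to $g$. This increases $\operatorname{in}g$ by at most $\varepsilon\gamma w$. Let $H$ be the rest of $F_h$. We have
$$\sum_{e\text{ heavy}}a_e\le\frac{\|h\|}{\varepsilon\gamma\lambda}\le\frac{\|r\|}{\varepsilon\gamma^2\lambda}.\tag{4}$$

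*Step 3: heavy links.* Put $\kappa=10^4/\gamma^2$. For each heavy $e$, draw an independent Poisson variable $N_e$ of mean $\kappa a_e$, and multiply the flow of $H$ on $e$ by $N_e/(\kappa a_e)$. The resulting flow $\hat H$ has mean $H$. By (2),
$$\operatorname{Var}[\operatorname{out}\hat H(x)]=\sum_{e\text{ heavy}}\frac{a_eu_e(x)^2h(x)^2}{\kappa}\le\frac{h(x)^2}\kappa,$$
$$\operatorname{Var}[\operatorname{in}\hat H(z)]=\sum_{e\text{ heavy}}\frac{a_e\varphi_e^2v_e(z)^2}{\kappa}\le\frac{w(z)\operatorname{in}H(z)}\kappa .$$

Scale $\hat H$ down, first at each $x$ and then at each $z$, just enough to obtain a flow $H'$ with $\operatorname{out}H'\le\operatorname{out}H$ and $\operatorname{in}H'\le\operatorname{in}H+\gamma w$. The amount removed is at most
$$\|(\operatorname{out}\hat H-\operatorname{out}H)_+\|+\|(\operatorname{in}\hat H-\operatorname{in}H-\gamma w)_+\| .$$
Coordinates with $w(z)=0$ carry no flow. For the others we use $(\xi-a)_+\le\xi^2/(4a)$, valid for $a>0$. The expected amount removed is then at most
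$$\frac{\|h\|}{\sqrt\kappa}+\frac{\|h\|}{4\gamma\kappa}\le\Big(\frac1{100}+\frac1{40000}\Big)\|r\| .$$

Add $H'$ to $f-f^h$. By (3) the new flow $f$ has $\operatorname{in}f\le(3-2\gamma)w$. The new residual is
$$r'=(h_{j+1}-h_j)+(\operatorname{out}H-\operatorname{out}H')\ge0,$$
so the invariant holds for the next round. Since $\hat H$ has mean $H$, the expectation of $\|\operatorname{out}H-\operatorname{out}H'\|$ equals the expected amount removed. Hence $\mathbb E\|r'\|\le\|r\|/32$.

*Counting links.* The residual at the start of round $i$ has expected norm at most $32^{1-i}|X|$. By (4), the expected number of links used in all rounds is at most
$$\sum_{i\ge1}10^4\cdot16^i\cdot32^{1-i}\frac{|X|}{\varepsilon\lambda}=\mathcal O\Big(\frac{|X|}{\varepsilon\lambda}\Big).$$
Stop after $i$ rounds, where $32^{-i}|X|\le\eta/4$. By Markov's inequality, the bounds on $\|r\|$ and on the number of links hold together with probability at least $1/2$. □

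### 3.4 Rounding: The General Case

**Lemma 7.** *If $P$ has a fractional $c$-net of size $s$, then it has a $96c^2$-net of size $\mathcal O(c^3s)$.*

*Proof.* Let $K$ and $\ell$ be as in the definition, and note that $c\ge1$. Below, $y$ and $z$ range over the elements on which $\ell$ is positive. Put $\alpha(y)=\max_xK(x,y)$ and $L(y)=\ell(y)/\alpha(y)\in[1,n]$.

*A second step down.* Every set $S$ satisfies $\ell(S)\le c|{\downarrow}S|$. By the max-flow min-cut theorem there are distributions $J(y,\cdot)$ on ${\downarrow}\{y\}$ with $\sum_y\ell(y)J(y,x)\le c$ for all $x$. Let $M=JK$. Then $M(y,\cdot)$ is a distribution on ${\downarrow}\{y\}$, and
$$M(y,z)\le\alpha(z),\qquad\sum_y\ell(y)M(y,z)\le c\,\ell(z).\tag{5}$$

*Scales.* Define
$$\pi(y)=\frac1{L(y)}+\sum_z\frac{M(y,z)}{L(z)},\qquad\bar\pi(x)=\sum_yK(x,y)\pi(y).$$
By (5), $\sum_x\bar\pi(x)\le(1+c)s$. Let $\lambda(x)$ be the power of two, possibly less than one, with $1/8<\lambda(x)\bar\pi(x)\le1/4$. Put $X_\lambda=\{x:\lambda(x)=\lambda\}$. Then
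$$\sum_\lambda|X_\lambda|/\lambda\le16cs.\tag{6}$$

Fix $\lambda$ with $X_\lambda\ne\emptyset$, and call $y$ *good* if $\pi(y)\le1/(2\lambda)$. A good $y$ has $L(y)\ge\lambda$. For $x\in X_\lambda$, let $K_\lambda(x,\cdot)$ be $K(x,\cdot)$ conditioned on the good elements. For good $y$, let $M_\lambda(y,\cdot)$ be $M(y,\cdot)$ conditioned on $\{z:L(z)\ge\lambda\}$. By Markov's inequality both conditions have probability at least $1/2$. Thus $K_\lambda\le2K$ and $M_\lambda\le2M$.

Take the good elements as links, with
$$a_y=2\alpha(y)+\frac1\lambda\sum_{x\in X_\lambda}K_\lambda(x,y),\qquad u_y=\frac{K_\lambda(\cdot,y)}{a_y},\qquad v_y=\lambda M_\lambda(y,\cdot),$$
$$w_\lambda(z)=\sum_{y\text{ good}}a_yv_y(z)+2\lambda\alpha(z)\,\mathbf 1[\lambda\le L(z)].$$
These data satisfy (2) with $X=X_\lambda$. The condition $v_y\le w_\lambda$ follows from the first inequality in (5).

The powers of two up to $L(y)$ sum to at most $2L(y)$. So the sum of $\lambda a_y$ over the scales at which $y$ is good is at most $4\ell(y)+2\ell(y)$. With (5) this yields
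$$\sum_\lambda w_\lambda\le12c\,\ell+4\ell\le16c\,\ell .$$

*The net.* Apply Lemma 6 at each scale with $\varepsilon=1/(64c^2)$, and choose the values of $\eta$ to sum to $1/4$. Add up the resulting flows. We obtain flows $f,g$ on triples $x\succeq y\succeq z$ with
$$\operatorname{in}f\le48c\,\ell,\qquad\operatorname{in}g\le\ell/(4c),$$
and with total unrouted demand at most $1/4$. Let $B$ be the set of links used by $f$. By (6), $|B|=\mathcal O(c^3s)$.

Let $V$ be a nonempty ideal and $U={\downarrow}(B\cap V)$. Flow of $f$ that starts in $V$ ends in $U$, and flow of $g$ that starts in $V$ ends in $V$. Therefore
$$|V|\le48c\,\ell(U)+\frac{\ell(V)}{4c}+\frac14\le48c^2|U|+\frac{|V|}2 ,$$
which gives $|U|\ge|V|/(96c^2)$. □

*Proof (Theorem 3, lower bound).* For each input with $\mu=1$, take the least number of values read by any run of the preprocessing. Let $s$ be the largest of these numbers, and put $c_0=(144q)^{6q}$.

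By Lemma 4, $P$ is $(s,c_0)$-certifiable. Lemmas 5 and 7 give a $96c_0^2$-net of size $\mathcal O(c_0^3(s+c_0))$. Hence $\tau_c(P)\le c(s+1)$ for some $c=\mathcal O(c_0^4)$. □

## 4 Subset Sampling versus Proportional Sampling

### 4.1 General Bounds

**Lemma 8.** *Suppose that* ProportionalSampling *has a single-sample algorithm with expected time at most $T$. Then $P$ is $(\mathcal O(mT\log n),\,1+n/m)$-certifiable for every integer $m\ge1$.*

*Proof.* Fix $p$ with $\mu=1$. Run the algorithm $k=\lceil2m\log n\rceil+2$ times, and let $B_0$ be the set of positions read or output.

For $S\subseteq P$ with $|S|=2m$, put $p_S=\max(p,\frac1m\mathbf 1_{{\downarrow}S})$, so that $\mu(p_S)\ge2$. Consider the event that a run reads and outputs only positions where $p_S=p$. It has the same probability on both inputs, and on $p_S$ this probability is at most $\mu(p)/\mu(p_S)\le1/2$.

So $p_S$ agrees with $p$ on $B_0$ with probability at most $2^{-k}$. By a union bound and Markov's inequality, we can fix $B_0$ with $|B_0|\le2kT$ on which no $p_S$ agrees with $p$.

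Fewer than $2m$ elements have $\bar p_{B_0}(x)\ge1/m$, since $2m$ of them would form a set $S$ with $p_S=p$ on $B_0$. Adding these elements to $B_0$ gives a set $B$ with $\mu_B(p)\le1+n/m$. □

*Proof (Theorem 4(a)).* If $P$ is $(s,c)$-certifiable, we draw the assignment of Lemma 5 from a stored table and apply Lemma 3. This shows that both $T_{\rm prop}$ and $T_{\rm sub}$ are $\mathcal O(s+c)$.

By Theorem 1(a) and Markov's inequality we may take $s,c=\mathcal O(T_{\rm sub}\log n)$, which proves the first bound. The second is trivial if $T_{\rm prop}\log n>n$. Otherwise use Lemma 8 with $m=\lceil\sqrt{n/(T_{\rm prop}\log n)}\rceil$. □

### 4.2 A Separating Order

Let $b$ be a large even integer. The order has levels $P_0,\dots,P_b$ with $|P_j|=b^j$, so $b^b\le n\le2b^b$ and $b\le\log n$.

For each $j\ge1$ we choose three $b$-to-one maps $P_j\to P_{j-1}$. The images of an element are its *parents*, and $\preceq$ is generated by letting parents precede their children. The element $x_0$ of $P_0$ precedes everything. In the parent-child graph all degrees are at most $\Delta=3b+3$. We choose the maps by Pinsker's argument for concentrators [10].

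**Lemma 9.** *The maps can be chosen so that every $S\subseteq P_j$ with $|S|\le|P_{j-1}|/(24b)$ can be matched to distinct parents.*

*Proof.* Fix $j$, put $N=|P_{j-1}|$, and choose the three maps independently and uniformly. Let $1\le k\le N/(24b)$. The probability that some $k$-set has all its parents within a $k$-set is at most
$$\binom{bN}k\binom Nk\Big(\frac kN\Big)^{3k}\le\Big(\frac{e^2bk}N\Big)^k\le3^{-k}.$$
These probabilities sum to less than one. The claim follows from Hall's theorem. □

Given an input $p$, let $w=p+p(x_0)/n$. Then $w$ is nonincreasing along the order, its values differ by a factor of at most $2n$, and $w(P)\le2\mu$. It suffices to sample proportionally to $w$, since we can then accept $x$ with probability $p(x)/w(x)$ and repeat otherwise.

Let $\nu(x)=1/((b+1)|P_j|)$ for $x\in P_j$. We use a Metropolis-Hastings chain $G$, whose step from $x$ is as follows.

- With probability $1/2$, stay at $x$.
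- With probability $1/4$, propose each neighbor $y$ with probability $1/\Delta$, and $x$ itself with the remaining probability. Accept with probability $\min(1,w(y)/w(x))$.
- With probability $1/4$, propose $y$ according to $\nu$. Accept with probability $\min\big(1,\frac{w(y)\nu(x)}{w(x)\nu(y)}\big)$.

The chain is reversible with respect to $w$. Put $\operatorname{cap}(S)=\sum_{x\in S,\,y\notin S}w(x)G(x,y)$, and note that $\operatorname{cap}(S)=\operatorname{cap}(P\setminus S)$.

**Lemma 10.** *For some $\Phi=(\log n)^{-\mathcal O(1)}$, all inputs and all $S\subseteq P$ satisfy*
$$\operatorname{cap}(S)\ge\Phi\min(w(S),w(P\setminus S)).$$

*Proof.* We may assume $\emptyset\ne S\ne P$. Split $S$ by level and by dyadic range of $w$ into at most $\Lambda=(b+1)(\log(2n)+1)$ classes. The heaviest class $S'\subseteq P_k$ has weights in some interval $[\omega,2\omega)$, and $\omega|S'|\ge w(S)/(2\Lambda)$.

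Let $j\le k$ be the largest index such that $j=0$ or $|P_{j-1}|<24b|S'|$. Applying Lemma 9 level by level gives $|S'|$ vertex-disjoint paths from $S'$ down to $P_j$. All their vertices have weight at least $\omega$, and $|S'|\le|P_j|\le24b^2|S'|$.

If at least half of the paths leave $S$, then
$$\operatorname{cap}(S)\ge\frac{|S'|}2\cdot\frac\omega{4\Delta}\ge\frac{w(S)}{16\Lambda\Delta},$$
and we are done. Otherwise the endpoints lying in $S$ form a set $A\subseteq S\cap P_j$ with
$$\nu(A)\ge\beta:=\frac1{48b^2(b+1)},\qquad\frac{w(x)}{\nu(x)}\ge\frac{w(S)}{2\Lambda}\quad\text{for all }x\in A .$$

Apply the same argument to $P\setminus S$. Either we are done, or we obtain a corresponding set $A'\subseteq P\setminus S$. In that case the third kind of move gives
$$\operatorname{cap}(S)\ge\frac14\sum_{x\in A,\,y\in A'}\nu(x)\nu(y)\min\Big(\frac{w(x)}{\nu(x)},\frac{w(y)}{\nu(y)}\Big)\ge\frac{\beta^2}{8\Lambda}\min(w(S),w(P\setminus S)).\qquad\square$$

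*Proof (Theorem 4(b)).* Let $\pi=w/w(P)$, so that $\min\pi\ge1/(2n^2)$. By Sinclair and Jerrum [11], a reversible chain with holding probabilities at least $1/2$ and conductance at least $\Phi$ satisfies
$$|G^k(x,y)/\pi(y)-1|\le(1-\Phi^2/2)^k/\min\pi .$$
For some $k=(\log n)^{\mathcal O(1)}$, the distribution $\sigma=G^k(x_0,\cdot)$ thus satisfies $\sigma\le(1+\delta)\pi$ with $\delta=n^{-2}$.

We remove the error by a rare exhaustive computation, a known device (see [8]). With probability $1/(1+\delta)$, output the state of the chain after $k$ steps. Otherwise compute $\pi$ and $\sigma$ in time $\mathcal O(n^2k)$, and sample from $((1+\delta)\pi-\sigma)/\delta$. The output has distribution $\pi$, and the expected time is polylogarithmic. This bounds $T_{\rm prop}$.

For the lower bound put $h=b/2$, $U=P_0\cup\dots\cup P_h$ and $p=\mathbf 1_U/|U|$. Suppose a subset sample on $p$ takes expected time $t$. By Theorem 1(a) and Markov's inequality, some set $B$ has $|B|\le3t$ and $\mu_B(p)=\mathcal O(t\log n)$.

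An element outside $U$ precedes at most $(3b)^h$ elements of $P_b$. If $|B|\le\frac12(b/3)^h$, then at least half of $P_b$ is preceded by no element of $B\setminus U$. On these elements $\bar p_B\ge1/|U|\ge1/(2b^h)$, so $\mu_B(p)\ge b^h/4$. In either case
$$t=\Omega\big((b/3)^h/\log n\big)=n^{1/2-o(1)}.\qquad\square$$

## 5 Relaxations and Examples

**Approximate Output** Lemma 4 compares the probabilities $1/2$ and $3/4$. Hence Theorem 3(b) remains true if, after every run of the preprocessing, the query may have total variation error less than $1/4$. At optimal query time, allowing such an error saves only constant factors.

**Computing Nets** A smallest fractional $c$-net is the solution of a linear program of polynomial size. Its variables are $K(x,y)$, upper bounds $\alpha(y)$ on them, and the products $\ell(y)J(y,x)$. For integer $c$, the assignment in Section 3.1 shows that its value is at most $\tau_c(P)$.

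The rounding has $\mathcal O(\log n)$ scales and $\mathcal O(\log n)$ rounds per scale, each taking expected polynomial time. Given $P$ and $c$, we can therefore find a $96c^2$-net of size $\mathcal O(c^3\tau_c(P))$, together with its tables, in randomized polynomial time.

**Grids** Let $B$ be a $c$-net of any order. The ideal $V_j=\{x:|{\downarrow}\{x\}|\le j\}$ satisfies $|V_j|\le c\sum_{y\in B\cap V_j}|{\downarrow}\{y\}|$. Multiplying by $\frac1j-\frac1{j+1}$ and summing over $j\ge1$ gives
$$\tau_c(P)\ge\frac1c\sum_{x\in P}\frac1{|{\downarrow}\{x\}|}.$$
On $[m]^d$ the sum is at least $(\ln m)^d$.

Conversely, the points whose coordinates are powers of two form a $2^d$-net. Indeed, one of them lies between $(\lceil x_i/2\rceil)_i$ and $x$, and this halving map is at most $2^d$-to-one. So $\tau_c=\Theta(\log^dm)$ for fixed $d$ and fixed $c\ge2^d$.

**The Boolean Cube** Order the subsets of $[d]$ by inclusion. Put $g=\lceil(d/\log d)^{1/3}\rceil$ and $k=\lfloor d/2-d/g\rfloor$, and note that $d/g^2=\Theta(g\log d)$.

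For the upper bound, let $K$ fix the sets of size at most $k$ and delete $g$ random elements from each larger set. For $i>k-g$ we have $\binom d{i+g}/\binom di\le(1+\mathcal O(1/g))^g$. So $K$ is a fractional $\mathcal O(1)$-net. By Hoeffding's inequality its size is at most
$$2^d\Big(e^{-2d/g^2}+\tbinom kg^{-1}\Big)=2^{d-\Omega(g\log d)},$$
and Lemma 7 applies.

For the lower bound, put $j=\lceil\ln 2c\rceil$. Let $W$ and $U$ consist of the sets of size at most $k$ and at most $k-jg$, respectively. Then $|W|\ge\binom dk\ge2^{d-\mathcal O(g\log d)}$. Since $\binom d{i-1}\le e^{-4/g}\binom di$ for $i\le k$, we also have $|U|\le|W|/(2c)$.

Let $B$ be a $c$-net. The sets containing no member of $B\setminus U$ form an ideal of size at most $c|U|$. Each member of $B\setminus U$ has at most $(d+1)^{jg}$ supersets in $W$. Hence $|B|\ge|W|/(2(d+1)^{jg})$. The two bounds give $\tau_c=2^{d-\Theta(d^{1/3}\log^{2/3}d)}$ for every sufficiently large constant $c$.

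**Larger Query Times** For SubsetSampling, Theorem 1 covers all query times. For ProportionalSampling, Theorem 3 is tight only at constant query time, and Section 4.2 shows that Markov chains can beat rejection once polylogarithmic time is allowed. We do not know a characterization for general orders in that range.
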